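\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATLsc}{\ensuremath{\mathsf{ATL}_{sc}}}
\newcommand{\ATLscs}{\ensuremath{\mathsf{ATL}^*_{sc}}}
\newcommand{\C}{\mathcal C}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\All}{\mathbf A}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\Run}{\mathrm{Run}}

\title{\ATLsc{} with partial observation and randomised strategies}
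\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking alternating-time temporal logic with strategy contexts is
decidable when all agents have the same partial observation and play
deterministically. We study what remains of this result when they randomise. We
prove that the whole logic, extended with almost-sure and positive-probability
operators, is decidable on stochastic games with uniform observation, and more
generally on hierarchical instances, provided the quantified strategies are
finite-memory functions of the observed states. No bound on the memory is
assumed. If agents also remember their own moves, uniformity is no longer enough:
almost-sure reachability for two agents against a third is undecidable even when
all three are blind. When states are fully observed and only moves are hidden,
this last problem is NP-complete, although the two agents may have to build a
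common secret before they can win.
\end{abstract}

\section{Introduction}

Systems made of several interacting components are commonly modelled as
concurrent games on graphs, and specified in logics that quantify over
strategies. The best known of these is $\mathsf{ATL}$~\cite{AHK02}. Its
extension with strategy contexts, \ATLsc~\cite{LM15}, keeps a strategy in force
while further quantifiers are evaluated, so that it can describe equilibria as
well as zero-sum objectives.

Under partial observation, model checking such logics is undecidable in general.
Laroussinie, Markey and Sangnier~\cite{LMS15} showed that it is decidable for
\ATLscs{} when the observation is \emph{uniform}, that is, the same for all
agents. They asked how far this assumption can be relaxed. Their theorem was later
extended to \emph{hierarchical instances}, in which inner quantifiers observe at
least as much as outer ones~\cite{BMM17,BMMRV21}.

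These results involve no probabilities. Yet in a concurrent game, even reaching a
target may require randomisation~\cite{dAHK07}. The known probabilistic logics
with strategy contexts or strategy variables are undecidable for unrestricted
strategies, and decidable for memoryless ones~\cite{BBGK12,AKMMR19}. Work on
stochastic strategic logics with partial observation likewise fixes a bound on the
memory~\cite{BJMM23,BKMM26}. For finite memory of arbitrary size, decidability is
known for particular problems. Examples are qualitative branching-time objectives
in fully observed Markov decision processes~\cite{BFK08}, and qualitative parity
objectives for one partially informed agent, playing alone~\cite{CCT16} or
against a fully informed opponent~\cite{CDNV14}.

Randomisation also raises a modelling question. The strategies of~\cite{LMS15}
read observations of states, and not past moves. A deterministic agent loses
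nothing in this way, since she can recompute her moves. For a randomising agent
the distinction matters~\cite{CD14}: her past moves are private information, and
public signals may correlate them with those of a partner~\cite{GT07}. Brice et
al.~\cite{BHMST26} recently studied coalitions that randomise independently in
fully observed games. They proved that almost-sure reachability is NP-complete
and that memoryless strategies suffice. Their strategies also read states only,
and the answer changes when agents remember their moves (Example~\ref{ex:key}).

In this paper, we treat both kinds of strategies. We first add to \ATLscs{}
the operators ``with probability one'' and ``with positive probability'', and let
quantifiers range over finite-memory strategies that read observations only. We
prove that model checking is decidable on uniform structures, and on all
hierarchical instances, for arbitrary nesting of quantifiers
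(Theorem~\ref{thm:mc}). This contains the decidability theorem of~\cite{LMS15}.
The proof combines the tree-automata method of~\cite{KV99,BMMRV21} with Rabin's
basis theorem and with the fact that probability one is a topological notion on
finite Markov chains~\cite{VV06}.

We then let agents remember their own moves, which is a very small departure from
uniformity. Almost-sure reachability for two agents against a third becomes
undecidable, even if all three are blind (Theorem~\ref{thm:blind}). Our most
involved result is that the same problem is decidable, and NP-complete, when
states are fully observed (Theorem~\ref{thm:full}). The correlation between the
private histories of the two agents is then an arbitrarily large bipartite graph.
We show that only six levels of correlation matter. The agents win exactly from
the states of a set in which, at each level, they can safely make progress towards
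the target or towards the next level. We do not settle the case of coalitions of
three or more agents who remember their moves in fully observed games.

\section{Definitions}

\subsection{Stochastic game structures with partial observation}

We write $\Dist(S)$ for the set of probability distributions on a finite set~$S$,
and $[n]$ for $\{1,\dots,n\}$.

\begin{definition}
A \emph{stochastic concurrent game structure with partial observation}, or
\emph{structure}, is a tuple
$\C=\langle Q,\ell,\Agt,(M_a)_{a\in\Agt},\delta,(\sim_a)_{a\in\Agt}\rangle$.
Here $Q$ is a finite set of states, $\ell$ labels states with sets of atomic
propositions, and $\Agt$ is a finite set of agents. Agent~$a$ has a finite
nonempty set~$M_a$ of moves and an equivalence relation~$\sim_a$ on~$Q$. The
transition function $\delta\colon Q\times\prod_a M_a\to\Dist(Q)$ is given as an
explicit table with rational entries.
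\end{definition}

The structure is \emph{uniform} if all the relations $\sim_a$ coincide. It is
\emph{blind} if they all equal $Q\times Q$, and \emph{fully observed} if they all
equal the identity. A \emph{path} is a nonempty sequence of states. We write
$O_a=Q/{\sim_a}$ for the set of observations of~$a$.

An \emph{observation-based} strategy for~$a$ is a function $O_a^+\to\Dist(M_a)$.
A \emph{move-recalling} strategy is a function $(O_aM_a)^*O_a\to\Dist(M_a)$, which
also reads the past moves of~$a$. Neither kind reads the moves of other agents,
and different agents randomise independently. A strategy is \emph{pure} if it only
returns Dirac distributions. It is \emph{finite-memory} if it is computed by a
deterministic finite automaton whose states are labelled with distributions.

By Kuhn's theorem~\cite{Kuh53}, a move-recalling strategy is equivalent to a
probability distribution over pure strategies, and conversely. We may thus
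describe such a strategy by letting the agent draw a secret value. If she draws a
fresh value at the start of each of a series of episodes of bounded length, and
uses only the current episode, the resulting strategy is finite-memory.

\begin{definition}
The \emph{almost-sure reachability problem with move recall} takes as input a
structure with agents $1$, $2$ and~$3$, a state~$q_0$ and a set $F\subseteq Q$. It
asks whether there are move-recalling strategies $\sigma_1$ and~$\sigma_2$ such
that, for every move-recalling strategy~$\sigma_3$, the play from~$q_0$ visits~$F$
with probability one. If so, $q_0$ is \emph{winning}.
\end{definition}

\begin{example}\label{ex:key}
Consider a fully observed structure in which agents $1$, $2$ and~$3$ play bits
$x$, $y$ and~$b$. From state $\mathsf{key}$, the game moves to the test state
$\mathsf{t}_{x\oplus y}$. From a test state, it moves to a losing sink if
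$x\neq y$, to the target if $x=y\ne b$, and back to $\mathsf{key}$ if $x=y=b$.

With observation-based strategies, agents $1$ and~$2$ must play deterministically
in test states to avoid the sink. Agent~$3$ then predicts their bit and blocks them
forever. With move recall, they play random bits $x$ and~$y$ in $\mathsf{key}$. In
$\mathsf t_z$, agent~$1$ plays~$x$ again and agent~$2$ plays $y\oplus z=x$. This
wins almost surely.
\end{example}

\subsection{\textsf{ATL} with strategy contexts and probabilities}

It is convenient to separate strategy quantifiers from quantification over
outcomes.

\begin{definition}
The state formulas $\varphi$ and path formulas $\psi$ of \emph{qualitative
\ATLscs} are given by
\begin{align*}
\varphi &::= P \mid \neg\varphi \mid \varphi\vee\varphi \mid \st a\varphi \mid
 \st a_{\mathrm p}\varphi \mid {\rangle a\langle}\,\varphi \mid \All\psi \mid
 \All^{=1}\psi \mid \All^{>0}\psi,\\
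\psi &::= \varphi\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid
 \psi\,\mathbf U\,\psi,
\end{align*}
where $P$ is an atomic proposition and $a$ is an agent.
\end{definition}

A \emph{context} $f=(f_b)_{b\in B}$ gives a finite-memory observation-based
strategy to each agent of a coalition~$B$. A \emph{scheduler} is any function
$\tau\colon Q^+\to\Dist(\prod_{a\notin B}M_a)$. As in~\cite{LMS15}, agents outside
the context are thus unrestricted. A context and a scheduler define a probability
measure on the infinite extensions of a finite path~$\rho$. An extension is an
\emph{outcome} if, for some scheduler, all its finite prefixes have positive
probability.

Atomic propositions are read in the last state of~$\rho$. The other non-Boolean
cases of $\rho\models_f\varphi$ are as follows.
\begin{itemize}
\item $\st a\varphi$ holds if $\rho\models_{f[a\mapsto g]}\varphi$ for some
 finite-memory observation-based strategy~$g$ of~$a$. For
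 $\st a_{\mathrm p}\varphi$, the strategy~$g$ must also be pure.
\item ${\rangle a\langle}\,\varphi$ holds if $\varphi$ holds once $a$ is removed
 from the context.
\item $\All\psi$ holds if all outcomes satisfy~$\psi$.
\item $\All^{=1}\psi$ (resp.\ $\All^{>0}\psi$) holds if, for every scheduler,
 $\psi$ has probability one (resp.\ positive probability).
\end{itemize}
Path formulas are evaluated from the last position of~$\rho$, with the usual
meaning of $\mathbf X$ and~$\mathbf U$. Their state subformulas are evaluated at
prefixes of the extension, under the context~$f$. The \emph{model-checking problem}
asks whether a formula holds at a given state under the empty context. The
modality of~\cite{LMS15} for a coalition $\{a_1,\dots,a_k\}$ is written
$\st{a_1}_{\mathrm p}\cdots\st{a_k}_{\mathrm p}\All\psi$.

An instance is \emph{hierarchical}~\cite{BMM17} if ${\sim_a}\subseteq{\sim_b}$
whenever a quantifier for~$a$ occurs in the scope of a quantifier for~$b$. Every
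instance with a uniform structure is hierarchical.

\subsection{Regular tree languages in a nutshell}

For finite sets $D$ and~$\Sigma$, a \emph{$D$-tree} is a map
$t\colon D^*\to\Sigma$. It is \emph{regular} if it has finitely many distinct
subtrees. A language of trees is \emph{regular} if it is definable in monadic
second-order logic (MSO), or equivalently recognised by an alternating parity
automaton. Membership of a regular tree in a regular language is decidable;
see~\cite{Tho97}. We use two further facts.

\begin{description}
\item[Regular witnesses.] If $L$ is a regular language of pairs of $D$-trees, $t$
 is regular, and $(t,t')\in L$ for some~$t'$, then $(t,t')\in L$ for some
 regular~$t'$. Indeed, $\{t'\mid(t,t')\in L\}$ is a nonempty regular language, and
 so contains a regular tree by Rabin's basis theorem.
\item[Narrowing~\cite{KV99}.] Let $g\colon D'\to D$, extended letter by letter to
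 words. If $L$ is a regular language of $D'$-trees, then $\{t\mid t\circ g\in L\}$
 is an effectively regular language of $D$-trees. It suffices to replace each
 direction~$x$ by~$g(x)$ in an alternating automaton for~$L$.
\end{description}

\section{Model checking with finite-memory strategies}

We fix a hierarchical instance. We associate with each subformula a regular
language that describes the contexts satisfying it. The language only mentions the
supports of the strategies. It is required to be correct only on regular trees,
and this is what allows us to handle probabilities.

Let $\varphi$ be a state subformula and $B$ a coalition. An equivalence
relation~$\approx$ on~$Q$ is \emph{adequate} for $(\varphi,B)$ if
${\approx}\subseteq{\sim_b}$ for all $b\in B$, and ${\sim_a}\subseteq{\approx}$ for
all agents~$a$ quantified in~$\varphi$. Given a context~$f$ for~$B$ and a finite
path~$\rho$, the \emph{support tree} $t_{f,\rho}$ is the following
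$(Q/{\approx})$-tree. Its label at~$w$ lists, for each $b\in B$, the support
of~$f_b$ after the observations of~$\rho$ followed by those of~$w$. This tree only
depends on the memory states of~$f$ after~$\rho$, and it is regular.

\begin{proposition}\label{prop:lang}
Let $\approx$ be adequate for $(\varphi,B)$, and let $q\in Q$. One can compute a
regular language $L(\varphi,B,{\approx},q)$ such that, for every context~$f$
for~$B$ and every finite path~$\rho$ ending in~$q$,
\[
\rho\models_f\varphi\quad\text{if, and only if,}\quad
t_{f,\rho}\in L(\varphi,B,{\approx},q).
\]
\end{proposition}

\begin{proof}
We proceed by induction on~$\varphi$. Atomic propositions, Boolean operators and
${\rangle a\langle}$ are immediate.

\smallskip\noindent\emph{Case $\varphi=\st a\varphi'$.} Since the instance is
hierarchical, $\sim_a$ is adequate for $(\varphi',B\cup\{a\})$. Consider the
$O_a$-trees that belong to $L(\varphi',B\cup\{a\},{\sim_a},q)$ after their
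$a$-component has been set to some labelling by nonempty subsets of~$M_a$. They
form a regular language. We define $L(\varphi,B,{\approx},q)$ as its narrowing
along the canonical map $g\colon O_a\to Q/{\approx}$.

A strategy witnessing~$\varphi$ provides a suitable labelling. Conversely, assume
that a suitable labelling exists. As $t_{f,\rho}\circ g$ is regular, there is a
regular one. Let agent~$a$ skip the first $|\rho|$ observations and then play
uniformly on the sets given by this labelling. This strategy is finite-memory, and
it witnesses~$\varphi$ by the induction hypothesis. For $\st a_{\mathrm p}$, we
only allow labellings by singletons.

\smallskip\noindent\emph{Case $\varphi=\All\psi$, $\All^{=1}\psi$ or
$\All^{>0}\psi$.} Let $\varphi_1,\dots,\varphi_k$ be the maximal state subformulas
of~$\psi$. Let $\mathcal A$ be a deterministic parity automaton for~$\psi$ over the
alphabet $2^{[k]}$. It accepts when the least priority seen infinitely often is
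even. For a tree~$t$, let $t^+$ be obtained by adding to the label of each node~$w$
the set of pairs $(i,q')$ such that the subtree at~$w$ belongs to
$L(\varphi_i,B,{\approx},q')$. This relabelling is MSO-definable, and it preserves
regularity of trees.

Let $g\colon Q\to Q/{\approx}$ be the canonical map, and consider the $Q$-tree
$t_{f,\rho}^+\circ g$. Its node~$u$ stands for the path~$\rho u$. The subtree of
$t_{f,\rho}$ at~$g(u)$ is $t_{f,\rho u}$. By the induction hypothesis, the label
of~$u$ and the last state of~$\rho u$ therefore determine which $\varphi_i$ hold
at~$\rho u$. Hence the priority of the state reached by~$\mathcal A$ at each node
is MSO-definable.

A pure scheduler is a labelling~$\tau$ of this tree by joint moves. Let $T_\tau$ be
the set of nodes reached with positive probability under $f$ and~$\tau$. It is
MSO-definable from~$\tau$ and the supports. Call $v\in T_\tau$ \emph{settled} if
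there is an even~$p$ such that every descendant of~$v$ in~$T_\tau$ has priority at
least~$p$ and has a descendant in~$T_\tau$ of priority~$p$. Here a node counts as
its own descendant. We use the following MSO sentences:
\begin{center}
\begin{tabular}{ll}
for $\All\psi$: & for all $\tau$, every branch of $T_\tau$ is accepting;\\
for $\All^{=1}\psi$: & for all $\tau$, every node of $T_\tau$ has a settled
 descendant;\\
for $\All^{>0}\psi$: & for all $\tau$, some node of $T_\tau$ is settled.
\end{tabular}
\end{center}
We narrow the relevant language along~$g$, and define $L(\varphi,B,{\approx},q)$
as the inverse image of the result under $t\mapsto t^+$.

The first sentence is clearly correct. For the other two, the truth of~$\varphi_i$
only depends on the current state and the memory states of~$f$. The product
of~$\C$, the memories and~$\mathcal A$ is thus a finite Markov decision process
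with a parity objective, controlled by the scheduler. In such a process, the least
probability of the objective is attained by a pure memoryless
strategy~\cite{CJH04}. So the semantics is unchanged if we only consider regular
pure schedulers. The same holds for the two sentences, by the existence of regular
witnesses.

Finally, a regular~$\tau$ yields a finite Markov chain. Call a bottom strongly
connected component \emph{accepting} if its least priority is even. A node lying in
a bottom component is settled exactly when this component is accepting, and
descendants of settled nodes are settled. The second sentence therefore says that
all reachable bottom components are accepting, and the third that at least one is.
These conditions characterise probability one and positive probability.
\end{proof}

\begin{theorem}\label{thm:mc}
Model checking qualitative \ATLscs{}, with quantifiers ranging over finite-memory
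observation-based strategies, is decidable and \textsf{Tower}-complete on
hierarchical instances, and already on uniform structures.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:lang} with $B=\emptyset$ and
${\approx}=Q\times Q$. The support tree is then constant, and we test its
membership. Each inductive step costs a bounded number of exponentials, which gives
the upper bound.

For formulas without $\All^{=1}$ and $\All^{>0}$, the same induction shows that the
same languages are correct when contexts and quantifiers range over strategies with
arbitrary memory. The two semantics therefore agree on such formulas. The lower
bound follows from that for \ATLscs{} under full observation~\cite{LM15}.
\end{proof}

\begin{corollary}
Given a uniform structure, an initial state, an $\mathsf{LTL}$ goal~$\psi_a$ for
each agent and a set~$B$ of agents, one can decide whether there is a Nash
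equilibrium among finite-memory observation-based strategies in which the agents
of~$B$ win with probability one and the others with probability zero.
\end{corollary}

\begin{proof}
With $\Agt=\{a_1,\dots,a_n\}$, we check
$\st{a_1}\cdots\st{a_n}\bigl(\bigwedge_{a\in B}\All^{=1}\psi_a\wedge
\bigwedge_{a\notin B}\neg\st a\All^{>0}\psi_a\bigr)$.
\end{proof}

\begin{remark}
The restrictions to finite memory and to qualitative operators are both needed,
already for one blind agent with pure strategies. With arbitrary memory, positive
probability of a B\"uchi objective is undecidable~\cite{BGB12}. With a
threshold~$1/2$, reachability is undecidable even with finite memory~\cite{Paz71}.

Move recall can be modelled by storing the last moves in the state and
refining~$\sim_a$ by the move of~$a$. Theorem~\ref{thm:mc} applies whenever the new
instance is hierarchical. This is the case if only one agent is quantified, or if
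the observation is uniform and moves are public. The next two sections deal with
several agents whose moves are hidden.
\end{remark}

\section{Move recall and uniform observation}

Against one opponent, almost-sure reachability is decidable for a single agent,
whatever the two observe~\cite{BGG17}. For two agents against one, with uniform
observation and finite-memory observation-based strategies, it is an instance of
Theorem~\ref{thm:mc}. We now show that move recall makes it undecidable. The agents
are forced to draw their own private inputs. Their answers are then compared as in
the classical undecidability proof for distributed synthesis~\cite{PR90}.

\begin{theorem}\label{thm:blind}
Almost-sure reachability with move recall is undecidable, even for blind
structures with deterministic transitions. This remains true if all three agents
are restricted to finite memory.
\end{theorem}

\begin{proof}
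It is undecidable whether a finite set of Wang tiles can tile some nonempty
rectangle with a white outer boundary~\cite{vEB97}. By juxtaposing copies, we may
equivalently ask for a square.

A move of agent $1$ or~$2$ is either $\mathsf{reset}$ or a pair made of a bit and a
tile. A move of agent~$3$ is a pair of bits. Resets divide the play into
\emph{blocks}. In a block of length~$n$, agent~$1$ produces a bit word~$x$ and a
tile word~$s$, agent~$2$ produces $y$ and~$t$, and agent~$3$ produces $\hat x$
and~$\hat y$. The block is \emph{faulty} if $x$ and~$y$ both contain a~$1$, first at
positions $i$ and~$j$ respectively, and one of the following holds:
\begin{itemize}
\item $s$ is not a correctly matched row with white left and right ends;
\item $i=1$ and the bottom of~$s$ is not white, or $i=n$ and its top is not white;
\item $j=i$ and $t\ne s$, or $j=i+1$ and $t$ does not fit on top of~$s$.
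\end{itemize}
If exactly one of agents $1$ and~$2$ resets, the game enters a losing sink. If both
do, the block is evaluated. A faulty block leads to the losing sink. Otherwise, the
target is reached if $n\ge1$, $x=\hat x$ and $y=\hat y$. In the remaining case a new
block starts. A deterministic finite automaton can check all this, and we take it
as a blind structure.

Assume that an $n\times n$ tiling exists. In each block, each of the two agents
draws a word of $\{0,1\}^n$ uniformly. She plays it together with row~$i$ of the
tiling, where $i$ is the position of its first~$1$, or with any row if there is
no~$1$. She then resets. No block is faulty. Since agent~$3$ is blind, each block
reaches the target with probability~$4^{-n}$. These finite-memory strategies win
almost surely.

Assume now that there is no tiling, and fix $\sigma_1$ and~$\sigma_2$. Call a
sequence of moves of an agent \emph{possible} if all its finite prefixes have
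positive probability. By blindness, the sequences of the two agents are independent
of each other and of agent~$3$. We choose the moves of agent~$3$ block by block. We
stop as soon as the losing sink has positive probability. Until then, we maintain
that all possible sequences start the current block at the same time, and that no
pair of them has reached the target.

If no possible sequence resets again, the target is never reached. Otherwise,
consider the first time at which one does, after a block of length~$n$. If some
possible sequence does not reset at that time, then there is a possible pair in
which exactly one agent resets, and we stop. We also stop if some possible pair
makes the block faulty. If neither happens and $n=0$, the invariant is preserved.

So let $n\geq1$, and suppose that every word of $\{0,1\}^n$ is possible in this
block for both agents. For each~$i$, pick a tile word~$s_i$ of agent~$1$ and a tile
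word~$t_i$ of agent~$2$ that are possible together with $0^{i-1}10^{n-i}$. No pair
is faulty, so $s_i=t_i$ for all~$i$, and $s_1,\dots,s_n$ form a tiling. This is a
contradiction. Some bit word is therefore impossible for one of the agents.
Agent~$3$ plays it as his guess for that agent, and the invariant is preserved.

Thus the target is reached with probability less than one. If $\sigma_1$
and~$\sigma_2$ are finite-memory, the choice for a block only depends on the sets
of possible memory states at its start. The moves of agent~$3$ can then be taken
ultimately periodic.
\end{proof}

\section{Move recall and full observation}

We now consider fully observed structures. Moves are still hidden, so the agents
may exploit correlations between their past moves, as in Example~\ref{ex:key}. We
may assume that the states of~$F$ are absorbing. For $c\in M_1\times M_2$ and
$b\in M_3$, let $\Post(q,c,b)$ be the support of $\delta(q,c,b)$, and let
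$\Post(q,c)=\bigcup_b\Post(q,c,b)$.

\subsection{Good sets}

For a set~$C$ of pairs and a pair~$d$, we define four kinds of \emph{links}:
\begin{align*}
\mix(C,d)&=\{(c_1,c'_2)\mid c,c'\in C\}, &
\lft(C,d)&=\{(c_1,d_2)\mid c\in C\},\\
\hub(C,d)&=\{d\}, &
\rgt(C,d)&=\{(d_1,c_2)\mid c\in C\}.
\end{align*}
A \emph{level} is one of the six sets
\[
\{\mix\},\quad \{\lft,\rgt,\hub\},\quad \{\lft,\rgt\},\quad \{\lft\},\quad
\{\rgt\},\quad \emptyset .
\]
For a level~$\Lambda$, we let
$\Lambda(C,d)=C\cup\bigcup_{\lambda\in\Lambda}\lambda(C,d)$.

The intuition is as follows. The set~$C$ contains the joint behaviours that the
opponent has to consider. The links are further combinations that the public
history has not ruled out, and which must therefore also be safe. At level
$\{\mix\}$ the agents are uncorrelated, while at level~$\emptyset$ they share a
secret. At the intermediate levels, a fixed behaviour $d_1$ or~$d_2$ of one agent
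remains compatible with all the relevant behaviours of the other.

Fix a set~$W$ with $F\subseteq W\subseteq Q$. A pair $c\in M_1\times M_2$ is
\emph{safe} at~$q$ if $\Post(q,c)\subseteq W$. A \emph{plan} is a pair $(C,d)$ with
$\emptyset\ne C\subseteq M_1\times M_2$ and $d\in M_1\times M_2$. It is
\emph{$\Lambda$-safe} at~$q$ if all pairs of $\Lambda(C,d)$ are safe at~$q$. For
$b\in M_3$ and $q'\in Q$, let
\[
C_{b,q'}=\{c\in C\mid q'\in\Post(q,c,b)\}.
\]
We call $q'$ a \emph{$b$-successor} if this set is nonempty. A $b$-successor~$q'$
\emph{cuts} if $q'\notin\Post(q,c)$ for some $c\in\Lambda(C_{b,q'},d)$. In other
words, seeing~$q'$ rules out a link.

\begin{definition}
Let $U_0=F$. Let $U_{k+1}$ consist of~$U_k$ and of the states $q\in W$ having a
$\Lambda$-safe plan such that, for every $b\in M_3$, some $b$-successor cuts or
belongs to~$U_k$. The \emph{$\Lambda$-attractor} is $\bigcup_kU_k$, and the
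\emph{rank} of one of its states is the least~$k$ for which it belongs to~$U_k$.
The set~$W$ is \emph{good} if its $\Lambda$-attractor equals~$W$ for each of the six
levels~$\Lambda$.
\end{definition}

\begin{example}
Modify the state $\mathsf{key}$ of Example~\ref{ex:key} as follows. Agent~$3$
chooses $b\in\{0,1\}^2$. The game moves to a test state~$\mathsf t_b$ if
$(x,y)\ne b$, and to a fifth test state otherwise. Let $W$ contain all states but
the losing sink. If the agents use all four pairs, then $\mathsf t_b$ cuts at level
$\{\mix\}$, so they do become correlated. The attractors of levels $\{\mix\}$
and~$\emptyset$ both equal~$W$.

At level $\{\lft\}$, however, agent~$3$ avoids any cut in $\mathsf{key}$ by choosing
$b_2\neq d_2$. In a test state, safety forces $C=\{(d_2,d_2)\}$, and he returns to
$\mathsf{key}$ without a cut. This attractor contains only the target. The
intermediate levels therefore cannot all be omitted.
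\end{example}

\subsection{The winning states form a good set}

\begin{proposition}\label{prop:nec}
The set~$W$ of winning states is good.
\end{proposition}

\begin{proof}
Clearly $F\subseteq W$. Suppose that for some level~$\Lambda$ the attractor~$U$
misses a state $q_0\in W$. Let $\sigma_1$ and~$\sigma_2$ be winning from~$q_0$.

A \emph{record} of agent~$i$ along a path $\rho=q_0\cdots q_n$ is a sequence of $n$
moves, each of which has positive probability under~$\sigma_i$ given the preceding
states and moves. Let $G(\rho)$ be the set of pairs $(x,y)$ of records of agents
$1$ and~$2$ such that $q_{k+1}\in\Post(q_k,(x_k,y_k))$ for all $k<n$.

If $(x,y)\in G(\rho)$, then $q_n\in W$. Indeed, for a suitable sequence of $n$ moves
of agent~$3$, the path~$\rho$ and these records occur with positive probability. If
$q_n$ were not winning, agent~$3$ could play these moves and then defeat the
continuations of $\sigma_1$ and~$\sigma_2$ after $x$ and~$y$. Applying this
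observation one round later gives:
\begin{itemize}
\item[$(*)$] every pair of moves played with positive probability after a pair of
 $G(\rho)$ is safe at~$q_n$.
\end{itemize}

We construct a pure strategy~$\tau$ for agent~$3$. Let $P(\rho)\subseteq G(\rho)$
consist of the pairs of records for which
$q_{k+1}\in\Post(q_k,(x_k,y_k),\tau(q_0\cdots q_k))$ for all $k<n$. The path~$\rho$
has positive probability exactly when $P(\rho)\neq\emptyset$. For all such paths,
we maintain that $q_n\in W\setminus U$, and that there are records $x^*$ and~$y^*$
along~$\rho$ with
\[
\Lambda\bigl(P(\rho),(x^*,y^*)\bigr)\subseteq G(\rho).
\]
This holds initially, when all records are empty.

Assume that it holds for~$\rho$. Let $C$ be the set of pairs of moves played with
positive probability after some pair of $P(\rho)$. Let $d_1$ and~$d_2$ be moves
played with positive probability after $x^*$ and~$y^*$ respectively. Every pair of
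$\Lambda(C,d)$ is played with positive probability after a pair of
$\Lambda(P(\rho),(x^*,y^*))$. By~$(*)$, the plan $(C,d)$ is $\Lambda$-safe. Since
$q_n\notin U$, there is a move~$b$ such that no $b$-successor cuts or belongs
to~$U$. We set $\tau(\rho)=b$.

If $P(\rho q')\neq\emptyset$, then $q'$ is a $b$-successor, so
$q'\in W\setminus U$. Take $x^*d_1$ and $y^*d_2$ as the new distinguished records.
Every pair of $\Lambda(P(\rho q'),(x^*d_1,y^*d_2))$ extends a pair of
$\Lambda(P(\rho),(x^*,y^*))$ by a pair of moves from $\Lambda(C_{b,q'},d)$. Since
$q'$ does not cut, it belongs to $G(\rho q')$. The invariant is preserved.

Under~$\tau$ the play never enters $U\supseteq F$, which contradicts the choice of
$\sigma_1$ and~$\sigma_2$.
\end{proof}

\subsection{Good sets are winning}

We now fix a good set~$W$. The agents will remove links one kind at a time. The
difficulty is that cuts depend on the hidden moves of agent~$3$, so the agents do
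not know which of their attempts has succeeded. They will try all candidates in
turn, in such a way that trying a wrong candidate need not harm the right one.

\paragraph{Protocols.}
A \emph{protocol} consists of a finite set~$X$ of \emph{threads} and of a rule
which, depending on the path seen so far, either stops or assigns a pair of moves
$c(u)$ to each $u\in X$. It stops after a bounded number of rounds, and as soon as
$F$ is reached. To execute it, each agent secretly draws a thread uniformly. If
they draw $u$ and~$v$, they play $c(u)_1$ and $c(v)_2$.

A pair $(u,v)$ is \emph{alive} after a path if each transition $q\to q'$ of the path
satisfies $q'\in\Post(q,(c(u)_1,c(v)_2))$. It is \emph{dead} otherwise, and then
remains dead. Being alive only depends on the path, so the rule can test it. Given
a pure strategy~$\tau$ of agent~$3$, a thread~$u$ is \emph{real} if each transition
satisfies $q'\in\Post(q,c(u),b)$, where $b$ is the move chosen by~$\tau$. The rule
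cannot test this. We will build a protocol with two properties, from every state
of $W\setminus F$:
\begin{itemize}
\item[(S)] for every alive pair $(u,v)$, the pair of moves $(c(u)_1,c(v)_2)$ is
 safe;
\item[(P)] for every pure~$\tau$, some path along which some thread is real
 reaches~$F$ during the protocol.
\end{itemize}

\paragraph{Phases.}
Let $N=|Q|$, which bounds all ranks. For each level~$\Lambda$ and each
$q\in W\setminus F$, fix a plan $(C^q,d^q)$ witnessing the rank of~$q$ in the
$\Lambda$-attractor. A \emph{selector} for~$\Lambda$ maps each
$(k,q)\in[N]\times(W\setminus F)$ to a pair of~$C^q$. Choose $\kappa\geq2$ such that
the selectors of each level can be listed, with repetitions, as
$s^1,\dots,s^\kappa$.

A \emph{$\Lambda$-phase} lasts $N$ rounds. A thread \emph{follows}~$s$ if it is
assigned $s(k,q)$ in round~$k$ at state~$q$. We simply write $s$ for this pair, and
$d$ for~$d^q$.

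\begin{lemma}\label{lem:phase}
Consider a $\Lambda$-phase starting in $W\setminus F$, and a pure strategy~$\tau$.
There are a path and selectors $s$ and~$s'$ such that real threads following $s$
or~$s'$ stay real along the path, and one of the following holds:
\begin{enumerate}
\item the path reaches~$F$ within $N$ rounds;
\item the path lasts $N$ rounds and, for some $\lambda\in\Lambda$, one of its
 transitions $q\to q'$ satisfies $q'\notin\Post(q,c)$. Here $c$ is $(s_1,s'_2)$,
 $(s_1,d_2)$, $(d_1,s_2)$ or~$d$, according as $\lambda$ is $\mix$, $\lft$, $\rgt$
 or~$\hub$.
\end{enumerate}
In the second case, we speak of a \emph{$\lambda$-cut}.
\end{lemma}

\begin{proof}
We define the path and the selectors round by round, and stop if $F$ is reached.
Let $b$ be the move chosen by~$\tau$ at the current state~$q$. Before the first cut,
pick a $b$-successor~$q'$ that cuts or has smaller rank. If it does not cut, let $s$
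and~$s'$ take a common value in $C^q_{b,q'}$. If it cuts, give them values in
$C^q_{b,q'}$ that produce the excluded link. Since ranks are at most~$N$, a cut
occurs or $F$ is reached within $N$ rounds. After the cut, give both selectors a
common value $c\in C^q$, and move to any state of $\Post(q,c,b)$. All the states
visited belong to~$W$, because the plans are safe.
\end{proof}

\paragraph{Removing the last three kinds of links.}
A set $Y\subseteq X$ is \emph{matched} if all pairs $(u,v)\in Y\times Y$ with
$u\ne v$ are dead. It \emph{has no left link} if all pairs of
$Y\times(X\setminus Y)$ are dead, and \emph{no right link} if all pairs of
$(X\setminus Y)\times Y$ are dead. Once true, these properties stay true.

For $\Lambda\neq\{\mix\}$, we define a procedure $\Run(\Lambda,Y)$, which is only
called when the precondition in the table below holds.
\begin{enumerate}
\item Split $Y$ into parts $Y_1,\dots,Y_\kappa$ of equal size. Run a
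 $\Lambda$-phase in which the threads of~$Y_p$ follow~$s^p$, and the threads
 outside~$Y$ are assigned the pair given in the table.
\item For $p=1,\dots,\kappa$ in turn, call $\Run(\Lambda',Y_p)$ for the first
 level~$\Lambda'$ in the last column whose precondition holds for~$Y_p$, if there is
 one.
\end{enumerate}
\begin{center}\small
\begin{tabular}{l|l|l|l}
$\Lambda$ & precondition & outside $Y$ & next levels\\\hline
$\{\lft,\rgt,\hub\}$ & $Y$ matched & $d$ &
 $\{\lft\}$, $\{\rgt\}$, $\{\lft,\rgt\}$\\[1mm]
$\{\lft,\rgt\}$ & $Y'$ matched, and all pairs & $s^1$ in $Y'\setminus Y$, &
 $\{\lft\}$, $\{\rgt\}$\\
 & of $(X\setminus Y')^2$ dead & $d$ outside $Y'$ & \\[1mm]
$\{\lft\}$ & $Y$ matched, no right link & $(s^1_1,d_2)$ & $\emptyset$\\
$\{\rgt\}$ & $Y$ matched, no left link & $(d_1,s^1_2)$ & $\emptyset$\\
$\emptyset$ & $Y$ matched, no left or right link & $s^1$ & none
\end{tabular}
\end{center}
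In the second row, $Y'\supseteq Y$ is the set passed to the calling procedure,
whose level is $\{\lft,\rgt,\hub\}$. At most four calls are nested, so all the
splits are possible when the outermost set has size~$\kappa^4$.

\begin{lemma}\label{lem:run}
Assume that the precondition of $\Run(\Lambda,Y)$ holds when it starts.
\begin{enumerate}
\item Property \textup{(S)} holds throughout the procedure.
\item If all the threads of~$Y$ are real at the start, then some path along which
 some thread is real reaches~$F$ during the procedure.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, it suffices to check that in each phase every alive pair plays
a pair of $\Lambda(C^q,d^q)$.
\begin{itemize}
\item At level $\{\lft,\rgt,\hub\}$, an alive pair inside~$Y$ is of the form
 $(u,u)$, and plays in~$C^q$. The other pairs play a $\lft$, $\rgt$ or $\hub$ link.
\item At level $\{\lft,\rgt\}$, all the threads of~$Y'$ follow selectors. The same
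 argument applies to~$Y'$, and the pairs that would play the $\hub$ link are dead.
\item At level $\{\lft\}$, an alive pair $(u,v)$ with $v\in Y$ has $u=v$, and plays
 in~$C^q$. If $v\notin Y$, then agent~$1$ plays the first component of a pair
 of~$C^q$ and agent~$2$ plays~$d_2$. This is a $\lft$ link. Level $\{\rgt\}$ is
 symmetric.
\item At level~$\emptyset$, an alive pair is either $(u,u)$ with $u\in Y$, or has
 both threads outside~$Y$. In both cases it plays in~$C^q$.
\end{itemize}

We prove the second claim by induction on~$|\Lambda|$. Apply Lemma~\ref{lem:phase}
to the first phase. If $F$ is reached we are done, and this is always the case for
$\Lambda=\emptyset$. Otherwise, let $s=s^p$. At the end of the phase all the threads
of~$Y_p$ are real, and a $\lambda$-cut has occurred.

A $\lft$-cut kills all the pairs of $Y_p\times(X\setminus Y)$, or of
$Y_p\times(X\setminus Y')$ at level $\{\lft,\rgt\}$. Since $Y$, respectively~$Y'$,
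is matched, $Y_p$ has no left link. If $\Lambda$ contains $\rgt$, this gives the
precondition of level $\{\rgt\}$. If $\Lambda=\{\lft\}$, then $Y_p$ has no right
link either, because $Y$ is matched and has none. This gives the precondition of
level~$\emptyset$. A $\rgt$-cut is symmetric. A $\hub$-cut kills all the pairs of
$(X\setminus Y)^2$, which gives the precondition of level $\{\lft,\rgt\}$ with
$Y'=Y$. In every case, some procedure will be called on~$Y_p$ when its turn comes.

It remains to keep~$Y_p$ real during the calls on $Y_1,\dots,Y_{p-1}$. In each phase
of these calls, $Y_p$ is disjoint from the set being split. If the phase has level
$\{\lft,\rgt\}$, then its set~$Y'$ is~$Y$, which contains~$Y_p$. By the table, all
the threads of~$Y_p$ are therefore assigned the same pair~$c$ in each round. We
extend the path by any state of $\Post(q,c,b)$, where $b$ is chosen by~$\tau$. This
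keeps them real, and it stays in~$W$ by the first claim. Either $F$ is reached on
the way, or the induction hypothesis applies to the call on~$Y_p$.
\end{proof}

\begin{proposition}\label{prop:suff}
Every state of a good set is winning, with finite-memory strategies.
\end{proposition}

\begin{proof}
Let $m=\kappa^4$ and $K=m(m-1)$. Number the ordered pairs of distinct elements
of~$[m]$ from $1$ to~$K$. For each function $h\colon[m]\times[K]\to[\kappa]$, take a
\emph{batch} $Y^h=\{(h,i)\mid i\in[m]\}$. The set~$X$ is the disjoint union of all
batches.

The protocol starts with $K$ phases of level $\{\mix\}$. In the $k$-th one, thread
$(h,i)$ follows the selector $s^{h(i,k)}$. The protocol then considers the batches
in a fixed order, and calls $\Run(\{\lft,\rgt,\hub\},Y^h)$ whenever $Y^h$ is
matched. In the first $K$ phases, every pair of threads plays in $\mix(C^q,d^q)$.
Together with Lemma~\ref{lem:run}, this proves~(S).

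For~(P), fix~$\tau$. We construct a path and a function~$h$ phase by phase. Let
$(i,j)$ be the $k$-th pair, and apply Lemma~\ref{lem:phase} to the $k$-th phase. Let
$h(j,k)$ be an index of~$s'$, and let $h(i',k)$ be an index of~$s$ for all
$i'\neq j$. All the threads of~$Y^h$ stay real. If $F$ is reached, we complete~$h$
arbitrarily and we are done. Otherwise the $\mix$-cut kills the pair
$((h,i),(h,j))$. After $K$ phases, $Y^h$ is thus matched and all its threads are
real.

During the call on another batch~$Y^{h'}$, every set that is split and every
set~$Y'$ is contained in~$Y^{h'}$. All the threads of~$Y^h$ are therefore assigned
the same pair in each round, and we keep them real as in the previous proof. Unless
$F$ is reached on the way, Lemma~\ref{lem:run} applies when the turn of~$Y^h$ comes.
This proves~(P).

The agents execute this protocol repeatedly, drawing fresh threads each time it
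stops. The pair of threads actually drawn is always alive, so the play stays in~$W$
by~(S). Let $T$ bound the length of the protocol, and let $\eta$ be the least
positive transition probability. By~(P), one execution reaches~$F$ with probability
at least $|X|^{-2}\eta^{T}$ against every pure strategy of agent~$3$. Conditioned on
the past, an arbitrary move-recalling strategy of agent~$3$ acts as a mixture of
pure strategies, independent of the fresh draws. So the same bound holds for each
execution, and $F$ is reached almost surely. Executions have bounded length, so the
strategies are finite-memory.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:full}
In a fully observed structure, a state is winning for agents $1$ and~$2$ with move
recall if, and only if, it belongs to a good set. Finite-memory strategies then
suffice. Almost-sure reachability with move recall is NP-complete on fully observed
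structures.
\end{theorem}

\begin{proof}
The first two statements follow from Propositions~\ref{prop:nec}
and~\ref{prop:suff}. For membership in NP, we guess~$W$ and, for each of the six
levels, a rank and a plan for each state of $W\setminus F$. This certificate can be
checked in polynomial time.

For hardness, we adapt the reduction from the clique problem
in~\cite{BHMST26}. Take a graph without loops and an integer $k\ge2$. There are
three states: $q$, the target and a losing sink. In~$q$, agents $1$ and~$2$ play
$(v,i)$ and $(w,j)$, where $v$ and~$w$ are vertices and $i,j\in[k]$. Agent~$3$ plays
an element of~$[k]^2$. The game moves to the losing sink if $i=j$ and $v\ne w$, or if
$i\neq j$ and $v$ and~$w$ are not adjacent. Otherwise it moves to the target if
agent~$3$ played $(i,j)$, and stays in~$q$ if he did not.

If $v_1,\dots,v_k$ is a clique, each agent plays $(v_i,i)$ for a uniformly random~$i$
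in each round, and this wins. Conversely, let $q$ belong to a good set. This set
excludes the losing sink, and $q$ has rank~$1$ at level $\{\mix\}$, with some plan
$(C,d)$. Every safe pair can lead back to~$q$, so the successor~$q$ never cuts. The
target must thus be a $b$-successor for every~$b$. Hence $C$ contains a pair
$((v_i,i),(v_i,i))$ for each~$i$. Since $\mix(C,d)$ is safe, $v_1,\dots,v_k$ is a
clique.
\end{proof}

\begin{remark}
The theorem also applies to a coalition of two agents facing any number of
opponents. We merge the opponents into agent~$3$. The strategy built in
Proposition~\ref{prop:nec} is pure and reads states only, so the opponents can play
it separately.
\end{remark}

\section{Conclusion}

We have shown that uniform observation keeps \ATLscs{} decidable in the presence of
randomisation, for qualitative properties and finite-memory observation-based
strategies. When agents remember their own moves, almost-sure reachability for two
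agents against one is undecidable under uniform observation, and NP-complete under
full observation.

The main question left open is the fully observed case for larger coalitions. Our
construction first removes all links between distinct threads of a batch, and can
then discard threads without creating new links to those it keeps. With three agents,
some of these links may survive while others are cut, and we do not know whether
finitely many levels still suffice.

\end{document}
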